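# Smooth boosting and hard-core sets without projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kale showed that a weak learner with advantage $\gamma$ can be boosted to error $\varepsilon$ in $O(\log(1/\varepsilon)/\gamma^2)$ rounds, with no example ever receiving more than $1/\varepsilon$ times its uniform weight. His proof, like its later variants, restores this bound in each round by a Bregman projection. We show that it suffices to skip the multiplicative update on examples whose weight is close to the limit. The analysis is the ordinary one for multiplicative weights, plus the observation that the skipped terms have the right sign. We recover Kale's boosting theorem in full, and with it his hard-core construction.

## 1 Smooth Boosting and Hard-Core sets

Impagliazzo's hard-core lemma [11] says that if every small circuit errs on an $\varepsilon$ fraction of the inputs of a boolean function, then there is a single well-spread distribution on which all somewhat smaller circuits do little better than guessing. Klivans and Servedio [13] observed that the contrapositive is a statement about boosting. The boosting algorithm must be *smooth*, meaning that it only ever uses well-spread distributions, and its number of rounds is the factor lost in circuit size.

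Kale [12] gave such an algorithm with three properties at once. Its weights are at most $1/\varepsilon$ times uniform, it takes $O(\log(1/\varepsilon)/\gamma^2)$ rounds as `AdaBoost` [6] does, and it outputs a plain average of weak hypotheses. Following Herbster and Warmuth [9] and Warmuth and Kuzmin [17], he projects in relative entropy onto the smooth distributions after each multiplicative update. The later treatments by Barak, Hardt and Kale [2], Vadhan and Zheng [16], Naghibi and Pfister [14], and Bun, Carmosino and Sorrell [3] also use projections, whether exact, approximate or lazy.

The familiar arguments that avoid projections prove less. Impagliazzo's algorithm [11], `MadaBoost` [5] and `SmoothBoost` [15] truncate the weights at a fixed level, and their round bounds are polynomial in $1/\varepsilon$. Nisan's proof of the hard-core lemma (see [11]) and the recent one of Gopalan, Prabhakaran and Tankala [8] appeal to the minimax theorem or to convex duality, which does not by itself give the boosting algorithm.

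We prove Kale's theorem with the following rule: *raise the weights of misclassified examples as usual, but skip any example that a full step would carry over the limit.* The proof is simpler than those by projection in three ways. (a) Smoothness is never violated, so there is no projection to define, characterize or compute. (b) The analysis needs no Pythagorean inequality and no duality. Its only analytic ingredient is

$$\frac{x}{1+x}\;\le\;\ln(1+x)\;\le\;x\qquad(x\ge 0).\tag{1}$$

(c) Efficiency is evident, since a round involves no sorting, median finding or search for a scaling factor.

The potential function we use is, up to sign and an additive constant, that of Freund and Schapire [7] and of [12], and the linear form of the update is standard [1]. The idea of limiting weights goes back to [11, 5, 15]. Cutkosky and Orabona [4] also enforce a constraint by altering the feedback given to an online algorithm, although their reduction still plays a projected point. What is new here, to our knowledge, is the skipping rule and its analysis. The two short deductions in Sections 2 and 3 follow [12, 13].

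We state the guarantee of the rule in the language of experts. Fix $0<\varepsilon<1$, and call a distribution $\mathbf p$ on $\{1,\dots,m\}$ *$\varepsilon$-smooth* if $p_j\le 1/(\varepsilon m)$ for all $j$. In round $t$ the algorithm announces a distribution $\mathbf p^{(t)}$ on $m$ experts. It then sees a reward vector $\mathbf r^{(t)}\in[0,1]^m$, which may depend on everything so far. The next theorem is proved from scratch in Appendix A.

**Theorem 1.** *For every $\delta>0$, the algorithm of Figure 1 announces only $\varepsilon$-smooth distributions, and for every $T\ge1$ and every $\varepsilon$-smooth $\mathbf q$,*

$$\sum_{t=1}^T \mathbf r^{(t)}\cdot\mathbf q\;\le\;(1+\delta)\left(\sum_{t=1}^T \mathbf r^{(t)}\cdot\mathbf p^{(t)}+\frac{\ln(1/\varepsilon)}{\delta}\right).$$

This takes the place of the regret bound for arbitrary convex sets that [12] adapts from [9, 17]. We neither need nor reprove that more general tool.

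## 2 The Boosting algorithm

Let $S$ consist of $m$ examples $\langle x_j,y_j\rangle$, with $x_j$ in a domain $X$ and $y_j\in\{0,1\}$. The *margin* of a hypothesis $h:X\to[0,1]$ on example $j$ is $1/2-|h(x_j)-y_j|$. For $0<\gamma\le1/2$, a *$\gamma$-weak learner* takes a distribution $\mathbf p$ on $S$ and returns a hypothesis $h$ with

$$\sum_j p_j\,|h(x_j)-y_j|\;\le\;1/2-\gamma .$$

We require this only when $\mathbf p$ is $\varepsilon$-smooth. Here is the main theorem of [12] (Theorem 2 there), with an explicit constant.

**Theorem 2.** *Given $0<\varepsilon<1$ and a $\gamma$-weak learner, there is an efficient algorithm that calls the learner $T=\lceil 4\ln(1/\varepsilon)/\gamma^2\rceil$ times, always on $\varepsilon$-smooth distributions, such that the average $H=\frac1T\sum_{t=1}^T h^{(t)}$ of the returned hypotheses has margin at least $\gamma/4$ on more than a $1-\varepsilon$ fraction of $S$.*

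PROOF: Run the algorithm of Theorem 1 with one expert per example and $\delta=\gamma$. In round $t$, give the $\varepsilon$-smooth distribution $\mathbf p^{(t)}$ to the learner, receive $h^{(t)}$, and set $r^{(t)}_j=|h^{(t)}(x_j)-y_j|$. Then $\mathbf r^{(t)}\cdot\mathbf p^{(t)}\le1/2-\gamma$.

For a fixed $j$, the differences $h^{(t)}(x_j)-y_j$ are all nonnegative if $y_j=0$ and all nonpositive if $y_j=1$. Hence $\frac1T\sum_t r_j^{(t)}=|H(x_j)-y_j|$. Dividing the bound of Theorem 1 by $T$, we find that every $\varepsilon$-smooth $\mathbf q$ satisfies

$$\sum_j q_j\,|H(x_j)-y_j|\;\le\;(1+\gamma)\left(\frac12-\gamma+\frac\gamma4\right)\;<\;\frac12-\frac\gamma4 .$$

If $\varepsilon m$ or more examples had margin below $\gamma/4$, the uniform distribution on them would be $\varepsilon$-smooth and would violate this inequality. □

The smoothness, the margin and the form of the final hypothesis are those of [12], where the number of rounds is $\lceil 8\ln(1/\varepsilon)/\gamma^2\rceil+1$. Apart from obtaining $h^{(t)}$ and evaluating it on $S$, a round costs $O(m)$ arithmetic operations and comparisons.

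## 3 The Hard-core Construction

We consider circuits of fan-in two, and count inputs and constants towards their size. We use the standard fact that, for an absolute constant $c$, the majority of $T$ bits has a circuit of size at most $cT$ (see [18]).

A function $f:\{0,1\}^n\to\{0,1\}$ is *$\varepsilon$-hard* for size $g\ge1$ if every circuit of size at most $g$ errs on at least an $\varepsilon$ fraction of inputs. The two constant circuits show that this forces $\varepsilon\le1/2$. The function is *$\gamma$-hard-core* under a distribution $\mathbf p$ for size $s$ if every circuit of size at most $s$ agrees with $f$ with probability less than $1/2+\gamma$ under $\mathbf p$. We now obtain Theorem 3 of [12].

**Theorem 3.** *Let $f$ be $\varepsilon$-hard for size $g$, and let $0<\gamma\le1/2$. Then $f$ is $\gamma$-hard-core under some $\varepsilon$-smooth distribution on $\{0,1\}^n$, for size $s=\Omega\!\left(\frac{\gamma^2}{\log(1/\varepsilon)}\,g\right)$.*

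PROOF: Take $T$ as in Theorem 2 and $s=g/((c+1)T)$. Since $\varepsilon,\gamma\le1/2$, we have $T\le5\ln(1/\varepsilon)/\gamma^2$, so $s$ has the stated order.

Suppose the conclusion fails. Then every $\varepsilon$-smooth distribution admits a circuit of size at most $s$ with error at most $1/2-\gamma$, and in particular $s\ge1$. Choosing such a circuit for each distribution defines a $\gamma$-weak learner for the $2^n$ examples $\langle x,f(x)\rangle$.

Theorem 2 gives $T$ of these circuits whose average has positive margin on more than a $1-\varepsilon$ fraction of inputs. On each such input a strict majority of them is correct. Their majority vote has size at most $Ts+cT\le(c+1)Ts=g$, contradicting the hardness of $f$. □

As in [12], the theorem produces a distribution; the usual passage to a hard-core set by sampling is in [11]. We do not treat the refinements that lie outside [12], namely Holenstein's density $2\varepsilon$ [10] and the versions for uniform algorithms [2, 10, 16].

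## References

[1] Sanjeev Arora, Elad Hazan, and Satyen Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[2] Boaz Barak, Moritz Hardt, and Satyen Kale. The uniform hardcore lemma via approximate Bregman projections. In *SODA*, 2009.

[3] Mark Bun, Marco L. Carmosino, and Jessica Sorrell. Efficient, noise-tolerant, and private learning via boosting. In *COLT*, 2020. arXiv:2002.01100.

[4] Ashok Cutkosky and Francesco Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018. arXiv:1802.06293.

[5] Carlos Domingo and Osamu Watanabe. MadaBoost: a modification of AdaBoost. In *COLT*, 2000.

[6] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

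[7] Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

[8] Parikshit Gopalan, Manoj Prabhakaran, and Pranay Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

[9] Mark Herbster and Manfred K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

[10] Thomas Holenstein. Key agreement from weak bit agreement. In *STOC*, 2005.

[11] Russell Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, pages 538–545, 1995.

[12] Satyen Kale. Boosting and hard-core set constructions: a simplified approach. *Electronic Colloquium on Computational Complexity*, Report No. 131, 2007.

[13] Adam R. Klivans and Rocco A. Servedio. Boosting and hard-core set construction. *Machine Learning*, 51(3):217–238, 2003.

[14] Tofigh Naghibi and Beat Pfister. A boosting framework on grounds of online learning. In *NIPS*, 2014. arXiv:1409.7202.

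[15] Rocco A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.

[16] Salil Vadhan and Colin Jia Zheng. A uniform min-max theorem with applications in cryptography. In *CRYPTO*, 2013.

[17] Manfred K. Warmuth and Dima Kuzmin. Randomized PCA algorithms with regret bounds that are logarithmic in the dimension. In *NIPS*, 2006.

[18] Ingo Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.

## A The Multiplicative Weights algorithm with Skipped Updates

> **Multiplicative Weights with Skipped Updates**
>
> **Initialization:** Let $\mathbf p^{(1)}$ be uniform on $\{1,\dots,m\}$.
>
> **For** $t=1,2,\dots,T$:
>
> 1. Announce $\mathbf p^{(t)}$ and receive $\mathbf r^{(t)}$.
> 2. Call $j$ *light* if $(1+\delta)\,p_j^{(t)}\le \frac1{\varepsilon m}$, and *heavy* otherwise.
> 3. Multiply the weight $p_j^{(t)}$ of each light $j$ by $1+\delta r_j^{(t)}$, and leave the heavy weights alone.
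> 4. Divide all the weights by their sum to get $\mathbf p^{(t+1)}$.

*Figure 1: The algorithm of Theorem 1*

PROOF OF THEOREM 1: The sum in step 4 is

$$Z^{(t)}\;=\;1+\delta\sum_{j\text{ light}}p_j^{(t)}r_j^{(t)}\;\ge\;1 .$$

The uniform distribution is $\varepsilon$-smooth, step 3 takes no weight above $1/(\varepsilon m)$, and step 4 increases no weight. So every $\mathbf p^{(t)}$ is $\varepsilon$-smooth. All weights remain positive.

Fix an $\varepsilon$-smooth $\mathbf q$, and let $\Phi^{(t)}=\sum_j q_j\ln\big(m\,p_j^{(t)}\big)$. Then $\Phi^{(1)}=0$, and $\Phi^{(T+1)}\le\ln(1/\varepsilon)$ because $m\,p_j^{(T+1)}\le1/\varepsilon$ for every $j$. In each round,

$$
\begin{aligned}
\Phi^{(t+1)}-\Phi^{(t)}
&=\sum_{j\text{ light}}q_j\ln\big(1+\delta r_j^{(t)}\big)-\ln Z^{(t)}\\
&\ge\;\delta\sum_{j\text{ light}}\left(\frac{q_j}{1+\delta}-p_j^{(t)}\right)r_j^{(t)}\\
&\ge\;\delta\sum_{j=1}^m\left(\frac{q_j}{1+\delta}-p_j^{(t)}\right)r_j^{(t)} .
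\end{aligned}
$$

The first inequality uses the two halves of (1), together with $r_j^{(t)}\le1$. The second holds because a heavy $j$ has $(1+\delta)p_j^{(t)}>1/(\varepsilon m)\ge q_j$, so its term is at most zero. Adding over all rounds gives

$$\ln(1/\varepsilon)\;\ge\;\frac{\delta}{1+\delta}\sum_{t=1}^T\mathbf r^{(t)}\cdot\mathbf q\;-\;\delta\sum_{t=1}^T\mathbf r^{(t)}\cdot\mathbf p^{(t)},$$

which rearranges to the stated bound. □
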